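# On the Running Time Required for Adaptive and Dynamic Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard reductions from static regret to adaptive or dynamic regret run several copies of a base learner. Lu and Hazan showed that $O(\log\log T/\epsilon)$ copies give regret $\tilde O(|I|^{(1+\epsilon)/2})$ on every interval $I$, and asked whether a different technique could be faster.

We prove unconditional lower bounds on running time in the cell-probe model. They apply to all deterministic algorithms, and to randomized ones when the loss is chosen after the prediction. The hard problem is online regression with Lipschitz functions. In two dimensions, the above guarantee costs $\Theta(\log\log T/\epsilon)$ memory accesses per round for small fixed $\epsilon$, and we determine this cost up to an additive constant. In one dimension with the square loss, static regret $\tilde O(\sqrt T)$ costs one access per round, while even adaptive regret $|I|^{0.99}$ costs $\Omega(\log\log T)$. In three or more dimensions the gap is exponential: the minimax rate costs $O(\log\log T)$ for static regret and $\Theta(\log T/\log\log T)$ for adaptive regret. The same bounds hold for dynamic regret.

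## 1 Introduction

In online convex optimization, static regret compares the player with one decision that is held for all $T$ rounds. Two stronger criteria are used when the environment changes. Adaptive regret [HS09, DGS15] requires a regret bound on every time interval. Dynamic regret [Zin03] allows the comparator to move, and lets the bound grow with the length of its path.

The usual way to meet either criterion is to aggregate $\Theta(\log T)$ copies of a static learner, which multiplies the running time by the same factor. Lu and Hazan [LH22] gave these copies doubly exponential lifespans. They obtained regret $\tilde O(|I|^{(1+\epsilon)/2})$ on every interval $I$ from only $O(\log\log T/\epsilon)$ copies. They also showed that the recursion in their analysis cannot give more, and left other techniques open.

A lower bound on the number of copies would not settle the matter, since an algorithm need not touch every copy in every round. For instance, dense gradients can be summed over blocks of $\log T$ rounds and passed to the ensemble once per block. This loses a polylogarithmic factor in regret and brings the amortized time down to that of gradient descent. However, blocking does not give this saving when each round concerns a different small part of a large model. We therefore ask:

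> Is there a learning problem on which adaptive and dynamic regret take more time than static regret, however the algorithm is organized?

We show that a classical problem has this property, and that a doubly logarithmic overhead cannot be avoided in general.

### 1.1 Summary of Results

We study online regression against Lipschitz functions on $[0,1)^d$. The cost of an algorithm is the average number of memory cells it accesses per round. All other computation is free, so a lower bound on cost is also a lower bound on ordinary running time.

Let $N=\log T/\log\log T$, and consider adaptive regret $\tilde O(|I|^{1-\gamma})$ with $0<\gamma\le\min\{1/2,1/d\}$. Theorems 2 and 6 show that the optimal cost is

$$
\frac{\ln N}{\ln (1/(d\gamma))}\pm O(1)\quad\text{if } d\gamma<1,
\qquad\qquad \Theta(N)\quad\text{if } d\gamma=1 .
$$

The lower bound needs only the dynamic regret guarantee that this adaptive guarantee implies. Table 1 lists four cases. Note that $\ln N=(1-o(1))\ln\ln T$.

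| Problem | Regret on $n$ rounds | Static cost (upper bound) | Adaptive or dynamic cost (tight) |
|---|---|---|---|
| $d=1$, square loss | $\tilde O(\sqrt n)$ | $1$ | $\log_2N\pm O(1)$ |
| $d=2$ | $\tilde O(n^{(1+\epsilon)/2})$ | $1/\epsilon+o(1)$ | $\ln N/\ln\frac1{1-\epsilon}\pm O(1)$ |
| $d\ge3$ | $\tilde O(n^{1-1/d})$ | $O(\log\log T)$ | $\Theta(\log T/\log\log T)$ |
| any $d$ | $\tilde O(n^{1-1/(d+2)})$ | $1+o(1)$ | $\ln N/\ln(1+\frac2d)\pm O(1)$ |

*Table 1: Memory accesses per round. The notation $\tilde O$ hides powers of $\log T$.*

By the first row, no general reduction has overhead $o(\log\log T)$, even if it may rewrite the base learner. In the second row, the trade-off of [LH22] is the true complexity of a learning problem. By the third row, a general reduction that preserves the regret rate needs nearly the classical $\log T$ overhead.

These statements concern the protocol of [LH22], in which the adversary moves after the player. For deterministic algorithms this is no restriction. We prove no lower bound for randomized algorithms against an adversary who cannot see the current prediction.

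### 1.2 Related Works

**Efficient adaptive regret.** Pruned ensembles were introduced in [HS09] and developed in [GLL12, DGS15, ZYJZ18]. The number of projections per round can be reduced to one [ZXZZ22]. The work closest to ours is [LH22], whose impossibility result concerns the history look-back recursion.

**Computational lower bounds in online learning.** Known results work in oracle models [HK16, AHR26, WGKT26], restrict memory [PR23], or rest on a hardness conjecture [ABH26]. We know of no earlier unconditional separation between the running times of static and adaptive regret.

**Online nonparametric regression.** Hazan and Megiddo [HM07] run one learner in each region of the context space. This gives regret $\tilde O(T^{1-1/(d+2)})$, and $\tilde O(\sqrt T)$ for the square loss when $d=1$. They also prove an $\Omega(T^{1-1/d})$ regret lower bound. Chaining attains the minimax rates [GG15, CGGG17], and the chaining trees of [LGW25] do so for static regret with $\Theta(\log T)$ updates per round. Our upper bounds use such a tree with most of its levels removed.

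**Cell-probe complexity.** The model is due to Yao [Yao81]. Our use of epochs comes from the chronogram method [FS89], and our instance is modeled on the marked ancestor problem [AHR98, Păt11]. Revealing the contents of frequently read cells appears in [PT06], and cell contention is used for dynamic lower bounds in [PTW08]. A learner differs from a marked ancestor data structure in that it is never told the marks, may err, and has a different amount of time to react at each level. We give a direct proof that handles these differences and loses only an additive constant when $d\gamma<1$.

### 1.3 Paper Outline

Section 2 defines the problem and the model. Section 3 proves the lower bound, and Section 4 gives a matching algorithm. Section 5 bounds the cost of static regret and derives the consequences for reductions. Two routine proofs are in the appendix.

## 2 Setting

Fix an integer $d\ge1$, an exponent $0<\gamma\le\min\{1/2,1/d\}$ and a constant $c\ge1$. Logarithms are in base 2 unless marked otherwise. Put

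$$
\theta=d\gamma,\qquad L=\lceil\log T\rceil,\qquad N=\log T/\log\log T .
$$

Implicit constants may depend on $d,\gamma,c$, and $T$ is sufficiently large in terms of them.

**The learning problem.** Let $\mathcal K$ be the convex set of functions $f:[0,1)^d\to[-1,1]$ that are 1-Lipschitz in $\|\cdot\|_\infty$. In round $t$ the player sees a context $z_t\in[0,1)^d$, predicts $x_t\in[-1,1]$, and then sees a label $y_t\in[-1,1]$. All input numbers are multiples of $2^{-L}$. The loss is either linear, $\ell(x,y)=-xy$, or square, $\ell(x,y)=\frac12(x-y)^2$. Results hold for both unless stated otherwise. Both losses are convex and 2-Lipschitz in $x$.

The map $f\mapsto\ell(f(z_t),y_t)$ is convex, so any online convex optimization algorithm over $\mathcal K$ gives a player with $x_t=f_t(z_t)$. As usual in nonparametric regression, we also allow predictions that do not come from a member of $\mathcal K$.

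The adaptive guarantee asks that, for all intervals $I\subseteq[1,T]$ and all $f\in\mathcal K$,

$$
\sum_{t\in I}\big(\ell(x_t,y_t)-\ell(f(z_t),y_t)\big)\le(\log T)^c\,|I|^{1-\gamma}. \tag{1}
$$

The dynamic guarantee asks that, for all $f_1,\dots,f_T\in\mathcal K$ with path length $\mathcal P=\sum_{t<T}\|f_{t+1}-f_t\|_\infty$,

$$
\sum_{t=1}^T\big(\ell(x_t,y_t)-\ell(f_t(z_t),y_t)\big)\le(\log T)^c\Big(T^{1-\gamma}+T^{\frac1{1+\gamma}}\mathcal P^{\frac\gamma{1+\gamma}}\Big). \tag{2}
$$

The following standard implication (compare [ZYJZ18]) is proved in Appendix A.

**Lemma 1.** *A run that satisfies (1) also satisfies (2), with $c+1$ in place of $c$.*

**The model of computation.** Memory consists of arbitrarily many cells of $w$ bits. In round $t$ the algorithm is given $t$ and $z_t$. It reads distinct cells one at a time, choosing each address from what it has seen in this round, and outputs $x_t$. It is then given $y_t$, and may read and overwrite cells. Postponing writes in this way loses no generality.

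Only the memory is carried to the next round. The algorithm may depend arbitrarily on $T$, and a randomized algorithm has free access to a random string. The *cost* of a run is the number of distinct cells read or written in a round, averaged over the $T$ rounds.

## 3 A Lower Bound for All Algorithms

The adversary uses nested grids. At level $j$ it places random marks on some of $m_j$ cubes, and redraws them every $U_j\approx m_j^{1/\theta}$ rounds. Guarantee (2) forces the player to track the marks of every level.

Consider where the marks of level $j$ can be stored. Cells that are read by much more than a $1/m_j$ fraction of the contexts are too few to hold them. Cells that are read by much less than a $1/U_j$ fraction are too numerous to keep up to date. So a typical prediction must read a cell whose popularity lies between these values. The ranges are disjoint when $m_{j+1}\gg m_j^{1/\theta}$, which produces the same doubly exponential growth as the lifespans in [LH22].

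We now fix the parameters. Let $b$ be the smallest power of two with $b\ge\log T$, and let $K=\lfloor\frac\gamma2\log_bT\rfloor$. Then $K=\Theta(N)=o(b)$. Define

$$
k_0=0,\qquad k_{j+1}=\lceil(k_j+3c+31)/\theta\rceil ,
$$

and let $h$ be the largest index with $k_h\le K$. For $1\le j\le h$ set

$$
a_j=b^{-k_j},\qquad m_j=(b-2)^{dk_j},\qquad U_j=\big\lceil(b^{2c+12}/a_j)^{1/\gamma}\big\rceil .
$$

Since $(1-2/b)^{dK}\ge1/2$ and $1/\gamma\ge d$, we have

$$
h=o(b),\qquad T^{-\gamma/2}\le a_j\le b^{-34},\qquad \tfrac12b^{dk_j}\le m_j\le U_j . \tag{3}
$$

Let $Z$ be the set of points whose coordinates have exactly $K+1$ digits in base $b$, all in $\{1,\dots,b-2\}$. These are valid inputs. Let $\mu$ be the uniform distribution on $Z$.

A *level-$j$ cube* is a cube of the grid of side $a_j$ that meets $Z$. There are $m_j$ of them, each of mass $1/m_j$. Because the extreme digits are excluded, every point of $Z$ is at distance at least $a_j/b$ from the boundary of its level-$j$ cube.

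---

**Algorithm 1: The adversary**

1. For each level $j$, divide time into epochs of $U_j$ rounds. In each epoch, give each level-$j$ cube an independent mark. The mark is $+1$ or $-1$ with probability $b^{-2}/2$ each, and $0$ otherwise. Write $\sigma^j_t(z)$ for the mark in round $t$ of the level-$j$ cube containing $z$.
2. In round $t$, draw $z_t\sim\mu$ independently and observe $x_t$.
3. If exactly one level $j$ has $\sigma^j_t(z_t)\ne0$, and $\sigma^j_t(z_t)\,x_t\le0$, set $y_t=\sigma^j_t(z_t)$ and call the round a *level-$j$ mistake*. Otherwise set $y_t=0$.

---

**Theorem 2.** *There is a constant $C=C(d,\gamma,c)$ with the following property. Let any deterministic or randomized algorithm with $w\le(\log T)^c$ play against Algorithm 1. With probability at least $1-1/T$, the run either violates (2) or has cost at least*

$$
\log_{1/\theta}N-C\quad\text{if }\theta<1,\qquad\qquad N/C\quad\text{if }\theta=1 .
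$$

In particular, a deterministic algorithm that always satisfies (2) has this cost on some fixed input sequence. By Lemma 1, the same conclusions hold for (1).

### 3.1 Proof of Theorem 2

We condition on the algorithm's random string, so that it is deterministic. Put $\xi=b^{-4}$, and let $M_j$ be the number of level-$j$ mistakes. The first lemma is the only place where regret is used.

**Lemma 3.** *If the run satisfies (2), then $M_j\le\xi T$ for every $j$.*

*Proof.* On a level-$j$ cube $Q$, let $f_t(z)$ be the current mark of $Q$ times $\mathrm{dist}_\infty(z,\partial Q)$. Let $f_t=0$ elsewhere. This function is 1-Lipschitz on each cube and vanishes on all cube boundaries, so $f_t\in\mathcal K$. It satisfies $|f_t|\le a_j/2$ and changes at most $T/U_j$ times. Hence $\mathcal P\le a_jT/U_j$, and

$$
(\mathcal P/T)^{\frac\gamma{1+\gamma}}\le a_j\,b^{-\frac{2c+12}{1+\gamma}}\le a_jb^{-c-6}.
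$$

By (3), also $T^{-\gamma}\le a_jT^{-\gamma/2}\le a_jb^{-c-6}$. So the right side of (2) is at most $2a_jb^{-6}T$.

The adversary ensures $x_ty_t\le0$ in every round. For either loss this gives

$$
\ell(x_t,y_t)-\ell(f_t(z_t),y_t)\ge y_tf_t(z_t)-\tfrac12f_t(z_t)^2 .
$$

On a level-$j$ mistake, $y_tf_t(z_t)\ge a_j/b$. On a mistake of another level $f_t(z_t)=0$, and in all remaining rounds $y_t=0$. Therefore

$$
M_ja_j/b-a_j^2T\le2a_jb^{-6}T .
$$

Since $a_j\le b^{-6}$, we get $M_j\le3b^{-5}T\le\xi T$. ∎

Next, consider how the memory at the start of round $t$ would answer each possible context $z\in Z$. Let $x_t(z)$ be the prediction, and let $r_t(z)$ be the number of reads made before it. For a step $r$ and an address $A$, the *popularity* of $(r,A)$ is the mass of the contexts whose $r$-th read is at $A$. Define

$$
\lambda_j=\frac1{b^6U_j},\qquad \Lambda_j=\frac{b^{c+9}}{m_j},\qquad B_j=[\lambda_j/b,\ b^2\Lambda_j].
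$$

By (3), $\lambda_j<\Lambda_j$. The choice of $k_{j+1}$ gives

$$
m_{j+1}\ge\tfrac12b^{(k_j+3c+31)/\gamma}\ge\tfrac14b^{c+19}U_j>b^{c+18}U_j .
$$

Thus $b^2\Lambda_{j+1}<\lambda_j/b$, and the intervals $B_j$ are pairwise disjoint.

Say that $z$ *skips level $j$* in round $t$ if $r_t(z)\le h$ and none of these reads has popularity in $B_j$. Let $S_{t,j}$ be the set of such contexts. A context with $r_t(z)\le h$ makes a separate read for each level that it does not skip. Consequently,

$$
\mathbb E_{z\sim\mu}\min\{r_t(z),h\}\ge h-\sum_{j=1}^h\mu(S_{t,j}). \tag{4}
$$

We will show that the sets $S_{t,j}$ are small on average. Let $t_0$ be the first round of the level-$j$ epoch containing $t$, and let $W_{t,j}$ be the set of cells written in rounds $t_0,\dots,t-1$. The next lemma says that most predictions on $S_{t,j}$ can be recovered from the old memory and a short message.

**Lemma 4.** *There is a family $\mathcal F_{t,j}$ of at most $2^{\xi^2m_j}$ partial functions on $Z$, determined by $t$, $j$ and the memory at the start of round $t_0$, with the following property. In every run there are $F\in\mathcal F_{t,j}$ and $E\subseteq Z$ such that*

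1. *$\mu(E)\le h\lambda_j|W_{t,j}|$;*
2. *$F(z)=x_t(z)$ for all $z\in\operatorname{dom}F\setminus E$;*
3. *$\mu(S_{t,j})\le\mu(\operatorname{dom}F)+\mu(E)+2/b$.*

*Proof.* Given an advice string of $\lfloor\xi^2m_j\rfloor$ bits, simulate the prediction procedure of round $t$ on all contexts in parallel, for $h$ steps. At each step, every context that is still running requests an address. The *load* of an address is the mass of the contexts that request it at this step. Answer the requests as follows.

- If the load is at least $\Lambda_j$, take the contents of the address from the next $w$ bits of advice. Such addresses are processed in a fixed order.
- If the load is at most $\lambda_j$, use the contents of the address at the start of round $t_0$.
- Otherwise, *drop* all the contexts that request the address.

This uses at most $hw/\Lambda_j\le\xi^2m_j$ bits, so the advice is long enough. The contexts that reach a prediction within $h$ reads, without being dropped, define a partial function. Let $\mathcal F_{t,j}$ consist of these functions, over all advice strings.

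Now fix a run. Build the advice step by step so that it always supplies the true contents at the start of round $t$, and let $F$ be the resulting function. Let $E$ be the set of contexts that at some step request an address in $W_{t,j}$ whose load is at most $\lambda_j$. Each step and each address in $W_{t,j}$ contribute mass at most $\lambda_j$, which proves item 1.

A context outside $E$ receives only true contents. Its simulation therefore follows its true execution, which proves item 2.

For item 3, take $z\in S_{t,j}\setminus(\operatorname{dom}F\cup E)$. Its true execution has at most $h$ reads, so it was dropped at some pair $(r,A)$, where $A$ is its true $r$-th address. The popularity of this pair is outside $B_j$. There are two cases.

*The popularity is below $\lambda_j/b$.* The sets dropped at different pairs are disjoint, and each has mass above $\lambda_j$. So dropping occurs at no more than $1/\lambda_j$ pairs. The contexts outside $E$ that are dropped at a pair have mass at most its popularity. This case has total mass at most $1/b$.

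*The popularity is above $b^2\Lambda_j$.* Each step has at most $1/(b^2\Lambda_j)$ such addresses, and less than $\Lambda_j$ mass is dropped at each. This case has total mass at most $h/b^2\le1/b$. ∎

A family this small cannot predict fresh marks. Let $Z_{t,j}$ be the set of contexts with $\sigma^i_t(z)=0$ for all $i\ne j$. For a partial function $F$, put

$$
\operatorname{err}_{t,j}(F)=\mu\{z\in Z_{t,j}\cap\operatorname{dom}F:\ \sigma^j_t(z)\ne0,\ \sigma^j_t(z)F(z)\le0\}.
$$

**Lemma 5.** *With probability at least $1-1/(2T)$, for all $t$, $j$ and $F\in\mathcal F_{t,j}$,*

$$
\mu(\operatorname{dom}F)\le1/b+2b^2\big(\operatorname{err}_{t,j}(F)+\xi\big).
$$

*Proof.* Fix $t$ and $j$. Condition on all contexts, and on all marks except the level-$j$ marks of the current epoch. This fixes $Z_{t,j}$ and the memory at the start of round $t_0$, and hence $\mathcal F_{t,j}$. The remaining $m_j$ marks are still independent.

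For fixed $F$, the quantity $\operatorname{err}_{t,j}(F)$ is a sum of $m_j$ independent terms in $[0,1/m_j]$, one for each cube. Its mean is at least $\mu(Z_{t,j}\cap\operatorname{dom}F)/(2b^2)$, because at least one sign $\sigma$ has $\sigma F(z)\le0$. By Hoeffding's inequality and a union bound,

$$
\mu(Z_{t,j}\cap\operatorname{dom}F)\le2b^2\big(\operatorname{err}_{t,j}(F)+\xi\big)\qquad\text{for all }F\in\mathcal F_{t,j},
$$

except with probability $2^{\xi^2m_j}e^{-2\xi^2m_j}\le e^{-\xi^2m_j}$. Hoeffding's inequality also gives $\mu\{\sigma^j_t\ne0\}\le2b^{-2}$, except with probability $e^{-2b^{-4}m_j}$.

Since $m_j\ge b^{34}/2$, both failure probabilities are at most $T^{-3}$. Take a union bound over the $hT$ pairs $(t,j)$. On the resulting event, $\mu(Z\setminus Z_{t,j})\le2hb^{-2}\le1/b$, and the claim follows. ∎

**Passing to the actual contexts.** Let $e_{t,j}=\operatorname{err}_{t,j}(x_t(\cdot))$. Given all marks and $z_1,\dots,z_{t-1}$, the context $z_t$ has law $\mu$. So $e_{t,j}$ is the conditional probability of a level-$j$ mistake in round $t$. Azuma's inequality gives

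$$
\sum_te_{t,j}\le M_j+\xi T\quad\text{for all }j, \tag{5}
$$

$$
\sum_t\min\{r_t(z_t),h\}\ge\sum_t\mathbb E_{z\sim\mu}\min\{r_t(z),h\}-T/2, \tag{6}
$$

except with probability $he^{-\xi^2T/2}+e^{-T/(8h^2)}\le1/(2T)$.

**Combining the bounds.** Consider a run that satisfies (2), (5), (6) and the conclusion of Lemma 5. We claim that its cost is at least $h-1$. We may assume that the cost is at most $h$.

Take $F$ and $E$ from Lemma 4. Item 2 gives $\operatorname{err}_{t,j}(F)\le e_{t,j}+\mu(E)$. Items 1 and 3, together with Lemma 5, then give

$$
\mu(S_{t,j})\le3/b+3b^2\big(e_{t,j}+h\lambda_j|W_{t,j}|+\xi\big).
$$

We average this over $t$. By Lemma 3 and (5), the average of $e_{t,j}$ is at most $2\xi$. There are at most $hT$ writes, and each is counted in $W_{t,j}$ for at most $U_j$ values of $t$. So the average of $h\lambda_j|W_{t,j}|$ is at most $h^2\lambda_jU_j\le\xi$. Hence

$$
\frac1T\sum_t\mu(S_{t,j})\le3/b+12b^2\xi\le4/b .
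$$

By (4) and (6), the cost is at least $h-4h/b-1/2\ge h-1$.

**Counting the levels.** Let $C_0=3c+32$. Then $k_{j+1}\le(k_j+C_0)/\theta$, so

$$
K<k_{h+1}\le C_0\sum_{i=1}^{h+1}\theta^{-i}.
$$

If $\theta=1$, this gives $h>K/C_0-1$. If $\theta<1$, the sum is at most $\theta^{-(h+1)}/(1-\theta)$, which gives $h\ge\log_{1/\theta}K-O(1)$. Since $K=\Theta(N)$, Theorem 2 follows. ∎

## 4 Matching the Lower Bound

The proof above suggests reading one cell from each popularity range. We do so with a chaining tree [LGW25] that keeps only the resolutions $0=s_0\le s_1\le\dots\le s_H\le L$. For $1\le j\le H$, a *node of level $j$* is a dyadic cube of side $2^{-s_j}$.

Each node runs a scalar learner with integer weights $\omega_{i,u}$, for $2\le i\le L+1$ and $u\in\{-1,1\}$. The weights start at 1. The learner's output, and its update on a gradient $g\in[-1,1]$, are

$$
v=\frac{\sum_{i,u}2^{-i}\omega_{i,u}\,u}{\sum_{i,u}2^{-i}\omega_{i,u}},\qquad
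\omega_{i,u}\leftarrow\Big\lceil\omega_{i,u}\big(1+2^{-i}g\,(v-u)\big)\Big\rceil . \tag{7}
$$

This is Prod with several learning rates [GSE14], which also underlies [DGS15, LH22]. Rounding up keeps the weights short and bounds them from below, in the manner of Fixed-Share [HW98]. The treatment of clipping in step 3 below follows [CO18].

---

**Algorithm 2: Sparse chaining tree**

Each node $Q$ has one header cell, which holds a value $v_Q$, a gradient sum and a visit counter, all initially zero. Its weights occupy $2L$ further cells. In round $t$:

1. Read the headers of the nodes $Q_1,\dots,Q_H$ that contain $z_t$.
2. Compute $\tilde x_t=\sum_j2^{-s_{j-1}}v_{Q_j}$, and predict its projection $x_t$ onto $[-1,1]$.
3. Let $g_t=\partial_x\ell(x_t,y_t)$. Set $\tilde g_t=g_t$ if $g_t(\tilde x_t-x_t)\ge0$, and $\tilde g_t=0$ otherwise.
4. In each of the $H$ headers, add $\tilde g_t$ to the sum and increase the counter.
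5. When the counter of a node $Q$ reaches $L^2$, apply (7) with $g$ equal to the sum divided by $2L^2$. Set $v_Q$ to the new output, rounded toward zero to a multiple of $2^{-L}$. Reset the sum and the counter.

---

**Theorem 6.** *For suitable resolutions, Algorithm 2 has regret $O(|I|^{1-\gamma}\log^4T)$ on every interval $I$. It is deterministic, uses $w=O(\log T)$, and has cost at most*

$$
\log_{1/\theta}N+O(1)\quad\text{if }\theta<1,\qquad\qquad N+O(1)\quad\text{if }\theta=1 .
$$

Thus it satisfies both (1) and (2) for every $c\ge6$.

### 4.1 Proof of Theorem 6

The analysis of a single node is given in Appendix B.

**Lemma 7.** *All weights remain at most $T^2$. Over any $n$ consecutive visits to a node $Q$, and for every $u\in[-1,1]$, we have $\sum_t\tilde g_t(v_Q-u)\le O(\sqrt n\log^2T)$, where $v_Q$ is the value read in round $t$.*

It follows that every stored number has $O(\log T)$ bits. Step 5 touches $2L$ cells once in $L^2$ visits, so the cost is at most $H(1+2/L)$. All arithmetic is on rationals of $O(\log T)$ bits. Hence the amortized time is also $O(H)$ on a word RAM with zero-initialized memory, where we store each weight minus one.

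**Lemma 8.** *On every interval of length $n$, the regret of Algorithm 2 is at most*

$$
O(\log^2T)\sum_{j=1}^H2^{-s_{j-1}}\sqrt{n\min\{n,2^{ds_j}\}}\ +\ 2^{1-s_H}n .
$$

*Proof.* Fix $f\in\mathcal K$, and let $z_Q$ denote the center of $Q$. At level 1 put $u_Q=f(z_Q)$. For a node $Q$ of level $j\ge2$ with parent $Q'$, put $u_Q=2^{s_{j-1}}(f(z_Q)-f(z_{Q'}))$. All these numbers lie in $[-1,1]$.

In round $t$, the sum $\bar f_t=\sum_j2^{-s_{j-1}}u_{Q_j}$ equals $f(z_{Q_H})$. It lies in $[-1,1]$ and is within $2^{-s_H}$ of $f(z_t)$. This accounts for the last term of the bound. By convexity,

$$
\ell(x_t,y_t)-\ell(\bar f_t,y_t)\le g_t(x_t-\bar f_t)\le\tilde g_t(\tilde x_t-\bar f_t)=\sum_j2^{-s_{j-1}}\tilde g_t(v_{Q_j}-u_{Q_j}).
$$

The second inequality is immediate if $g_t(\tilde x_t-x_t)\ge0$. Otherwise $x_t=-\operatorname{sign}(g_t)$, so its left side is at most zero and its right side is zero.

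Sum over the interval and apply Lemma 7 to each node. At level $j$, the $n$ visits are shared among at most $\min\{n,2^{ds_j}\}$ nodes. The Cauchy–Schwarz inequality finishes the proof. ∎

To prove the theorem, take

$$
s_j=\min\big\{L,\ \lceil(s_{j-1}+\log\log T)/\theta\rceil\big\},
$$

and stop at the first $H$ with $s_H=L$. Since $\gamma\le1/2$, we have $\min\{n,m\}\le n^{1-2\gamma}m^{2\gamma}$. The $j$-th summand in Lemma 8 is therefore at most

$$
2^{\theta s_j-s_{j-1}}n^{1-\gamma}\le2n^{1-\gamma}\log T .
$$

The last term of Lemma 8 is at most 2, and $H\le L$. This proves the regret bound.

The cost is at most $H+2$, and

$$
L>s_{H-1}\ge\log\log T\cdot\sum_{i=1}^{H-1}\theta^{-i}.
$$

Hence $H\le\log_{1/\theta}N+O(1)$ if $\theta<1$, and $H\le N+O(1)$ if $\theta=1$. ∎

## 5 Limits of Reductions from Static Regret

A static learner needs the bound of Lemma 8 only for $n=T$. This allows far fewer levels.

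**Proposition 9.** *Static regret $\tilde O(T^{1-\gamma})$ is attained deterministically, with $w=O(\log T)$, at cost at most*

1. *$1$, if $d=1$, $\gamma=1/2$ and the loss is the square loss;*
2. *$1/\epsilon+o(1)$, if $d=2$ and $\gamma=(1-\epsilon)/2$ with $0<\epsilon<1$;*
3. *$O(\log\log T)$, if $d\ge3$ and $\gamma=1/d$;*
4. *$1+o(1)$, if $\gamma=1/(d+2)$.*

*Proof.* Items 1 and 4 are essentially the method of [HM07]. For item 1, divide $[0,1)$ into $m=2^{\lceil L/2\rceil}$ equal bins. Store the count and the label sum of each bin in one cell, and predict the mean label of the bin, or zero if it is empty. This is follow-the-leader. The $i$-th label moves the mean by at most $2/i$, so the regret in a bin against constants is at most $\sum_{i\le T}4/i$. The total regret is $O(m\log T+T/m)=O(\sqrt T\log T)$.

For the other items, run Algorithm 2 with

$$
\phi_0=0,\qquad\phi_j=1-2\gamma+\tfrac2d\,\phi_{j-1},\qquad s_j=\lceil\phi_j\log T/d\rceil .
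$$

Stop at the first $H$ with $\phi_H\ge\theta-1/\log T$. Then $\phi_H\le1-2\gamma+2\theta/d=1$, so $s_H\le L$. For $n=T$, the $j$-th summand in Lemma 8 is at most

$$
2^{d/2}\,T^{-\phi_{j-1}/d+1/2+\phi_j/2}=2^{d/2}\,T^{1-\gamma},
$$

and the last term is at most $4T^{1-\gamma}$.

It remains to bound $H$. In item 2, $\phi_j=j\epsilon$ and $\theta=1-\epsilon$, so $H\le1/\epsilon$. In item 3, $\phi_j=1-(2/d)^j$ and $\theta=1$, so $H=O(\log\log T)$. In item 4, $\phi_1=\theta$, so $H=1$. ∎

By a *reduction* we mean any procedure that turns static learners, one for each horizon, into a deterministic algorithm with an adaptive guarantee for the same problem. It may inspect and modify the learners freely. Its *overhead* is the ratio between the cost of the new algorithm and the largest cost of a static learner with horizon at most $T$.

**Corollary 10.** *Every reduction that applies to the problems of Section 2 has the following worst-case overhead.*

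1. *From static regret $\tilde O(\sqrt T)$ to adaptive regret $\tilde O(|I|^\beta)$, for any fixed $\beta\in[1/2,1)$, the overhead is $\Omega(\log\log T)$.*
2. *From static regret $\tilde O(T^{2/3})$ to adaptive regret $\tilde O(|I|^{2/3})$, the overhead is $\Omega(\log T/(\log\log T)^2)$.*
3. *Fix $0<\epsilon\le1/2$ and let $\gamma_0=1/(\lceil1/\epsilon\rceil+2)$. From static regret $\tilde O(T^{1-\gamma_0})$ to adaptive regret $\tilde O(|I|^{1-(1-\epsilon)\gamma_0})$, the overhead is at least $(1-o(1))\ln\ln T/(4\epsilon)$.*

*The same bounds hold when the target is the corresponding dynamic guarantee (2).*

*Proof.* Combine Theorem 2 and Lemma 1 with Proposition 9. For item 1 take $d=1$ and the square loss, and for item 2 take $d=3$. For item 3 take $d=\lceil1/\epsilon\rceil$. The target then has $\theta=(1-\epsilon)d/(d+2)$, so $\ln(1/\theta)\le2\epsilon+2/d\le4\epsilon$. ∎

Items 1 and 2 also hold for word-RAM time, because the static learners run in time proportional to their cost. Item 1 matches the overhead of [LH22] for every fixed $\epsilon$.

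The trade-off of [LH22] has the form of item 3 with $\gamma_0=1/2$. Our proof that the factor $1/\epsilon$ is a necessary *overhead* uses a smaller $\gamma_0$. At their exact rate $|I|^{(1+\epsilon)/2}$, the case $d=2$ shows that this factor is necessary in the *absolute* cost.

## 6 Conclusion

We determined the cost of adaptive and dynamic regret for Lipschitz regression, up to an additive constant when $d\gamma<1$ and up to a constant factor when $d\gamma=1$. It follows that no technique gives a general deterministic reduction with overhead $o(\log\log T)$ and polynomially vanishing average regret. Preserving the regret rate can require overhead $(\log T)^{1-o(1)}$.

Two questions remain. Is the factor $1/\epsilon$ a necessary overhead when the base learner has regret $\tilde O(\sqrt T)$? And are the static costs in Table 1 optimal? Our argument uses moving comparators, so it gives no lower bound for static regret.

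## A Proof of Lemma 1

The case $\mathcal P=0$ is immediate. Otherwise let $\delta=(\mathcal P/T)^{\gamma/(1+\gamma)}$. Scan the rounds in order, and open a new interval whenever the path length since the start of the current one exceeds $\delta$. This gives at most $1+\mathcal P/\delta$ intervals. In each of them, every comparator is within $\delta$ of the first.

Apply (1) to the first comparator of each interval. By concavity of $n\mapsto n^{1-\gamma}$ and the Lipschitz property of the loss, the dynamic regret is at most

$$
(\log T)^c(1+\mathcal P/\delta)^\gamma\,T^{1-\gamma}+2\delta T .
$$

Both $(\mathcal P/\delta)^\gamma T^{1-\gamma}$ and $\delta T$ equal $T^{1/(1+\gamma)}\mathcal P^{\gamma/(1+\gamma)}$. Since $(1+x)^\gamma\le1+x^\gamma$, the bound is at most three times the right side of (2). Finally, $3\le\log T$. ∎

## B Proof of Lemma 7

First consider the scalar learner (7). Each multiplier lies in $[1/2,3/2]$, so the weights remain positive integers. By the definition of $v$,

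$$
\sum_{i,u}\omega_{i,u}\,2^{-i}g\,(v-u)=0 .
$$

The total weight therefore changes only through rounding, by at most $2L$ per update. Every weight stays at most $2L(T+1)\le T^2$.

Take $k\le T$ consecutive updates and $u\in\{-1,1\}$, and let $R$ be the sum of $g(v-u)$ over them. The weight $\omega_{i,u}$ is at least 1 before these updates and at most $T^2$ after them. Rounding only increases it. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain

$$
2\ln T\ge2^{-i}R-4^{1-i}k .
$$

Choose $i$ with $4\sqrt k\le2^i<8\sqrt k$, which lies in the allowed range. Then $R\le16\sqrt k\ln T+\sqrt k$. By linearity, the same bound holds for all $u\in[-1,1]$.

Now take $n\ge1$ consecutive visits to a node. They contain at most $n/L^2$ complete batches. With unrounded outputs, these contribute at most

$$
2L^2\cdot O\big(\sqrt{n/L^2}\,\log T\big)=O(\sqrt n\log^2T).
$$

Rounding the outputs adds at most $2n\cdot2^{-L}\le2$. There are at most $\min\{n,2L^2\}\le L\sqrt{2n}$ remaining visits, and each contributes at most 4. Adding the three terms proves the lemma. ∎
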